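\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newcommand{\C}{\mathcal{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\XX}{\vec{X}}
\newcommand{\YY}{\vec{Y}}
\newcommand{\yy}{\vec{y}}
\newcommand{\ZZ}{\vec{Z}}
\newcommand{\BB}{\vec{B}}
\newcommand{\disc}{\mathit{disc}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\LDL}{\mathit{LDL}}
\newcommand{\HDL}{\mathit{HDL}}
\newcommand{\VLDL}{\mathit{VLDL}}
\newcommand{\TOT}{\mathit{TOT}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Disconnection and Inherently Ambiguous Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a causal model with constraints, a consistent intervention may have no
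solution until some equations are disconnected, and many solutions afterwards.
We ask whether equations can be chosen so that every consistent intervention has
exactly one solution after a suitable disconnection, and how many equations must
be disconnected. For linear constraints, the answer is the radius of the basis
graph of a matroid. Other constraints are \emph{inherently ambiguous}: no
equations and no amount of disconnection will do. The relation between total
cholesterol and its three components, all rounded to the nearest integer, is an
example. We give the exact answer for every constraint on a sum of integer
variables, show that a linear constraint measured with finite precision needs no
disconnection if and only if the measurement thresholds are in general position,
and prove that inherent ambiguity is undecidable for Presburger constraints on
three variables.
\end{abstract}

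\section{Introduction}

The variables of a causal model are sometimes related by definition. Total
cholesterol, for example, is the sum of three components:
$\TOT=\HDL+\LDL+\VLDL$. Beckers, Halpern, and Hitchcock \cite{BHH23} (BHH from
now on) accommodate such relations by adding constraints to causal models,
together with an operation that \emph{disconnects} variables from their
equations. In their cholesterol model, an intervention that changes $\TOT$ has no
solution, because the equations hold the components in place. If we also
disconnect all three components, it has many solutions; it is \emph{ambiguous} in
the sense of Spirtes and Scheines \cite{SS04}. If we disconnect just one, it has
exactly one solution.

Is there always such a middle course, and how much disconnection does it take?
We treat this as a question about the constraint. Given a constraint $\C$, let
$\delta(\C)$ be the least $k$ such that, for some choice of equations, every
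intervention consistent with $\C$ can be given a unique solution by disconnecting
at most $k$ variables. If there is no such $k$, we call $\C$ \emph{inherently
ambiguous}. Since we minimize over the equations, a lower bound on $\delta(\C)$
holds whatever the causal facts may be. We prove the following.
\begin{itemize}
\item If $\C$ is a system of linear equations over the reals, then $\delta(\C)$
is the least rank of a matrix that expresses the remaining variables in terms of
a set of free ones. Adding strict linear inequalities does not change this, and
no convex constraint is inherently ambiguous.
\item If $\C$ is the constraint $X_1+\cdots+X_n\in S$ on integer variables, then
$\delta(\C)$ is $1$ if $|S|=1$, infinite if $1<|S|<n$, and $0$ if $|S|\ge n$.
\item If linearly related quantities are reported only up to finitely many
thresholds, then $\delta(\C)=0$ iff the thresholds are in general position.
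\item For constraints on three integer variables given by formulas of Presburger
arithmetic, no algorithm distinguishes $\delta(\C)=0$ from $\delta(\C)=\infty$.
With two variables, $\delta(\C)\le 1$.
\end{itemize}
In particular, the good behavior of the cholesterol model depends on exact
measurement. Once the four levels are rounded to the nearest integer, the
constraint is inherently ambiguous. Had there been two components rather than
three, the same rounding would have made disconnection unnecessary.

Halpern \cite{Hal00} studied unconstrained models in which all interventions have
unique solutions, and BHH find suitable disconnections in several examples. We
know of no earlier work on which constraints permit this. The case
$\delta(\C)=0$ turns out to be a familiar combinatorial condition; we discuss the
connection in Section~\ref{sec:discussion}.

Section~\ref{sec:review} recalls the BHH framework, and Section~\ref{sec:number}
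defines $\delta$ and develops the basic tools.
Sections~\ref{sec:linear}--\ref{sec:undecidable} prove the results above.

\section{Causal Models With Constraints}\label{sec:review}

We need only the semantics of \cite{BHH23}. There is a set $\V$ of $n$ endogenous
variables, each with a range of values. A \emph{state} $v$ assigns a value $v_X$
to each $X\in\V$; its restriction to $\YY\subseteq\V$ is $v_{\YY}$. A
\emph{constraint} is a nonempty set $\C$ of states. We fix a context (a setting
of the exogenous variables) and suppress it. A \emph{model for $\C$} then gives
some of the variables $X$ an equation $X=F_X(\V-\{X\})$, where $F_X$ is an
arbitrary function into the range of $X$. As in \cite{BHH23}, cycles are allowed.

An \emph{intervention} $\YY\gets\yy$ sets the variables in $\YY$, which may be
empty. The other variables are \emph{free}. The intervention is \emph{consistent}
if
\[
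\C[\yy]=\{v\in\C: v_{\YY}=\yy\}
\]
is nonempty, in which case we call this set its \emph{slice}. For $v\in\C$, let
$D(v)$ consist of the variables that have an equation that $v$ violates. If $\XX$
is disjoint from $\YY$, the \emph{solutions} of $(\disc(\XX),\YY\gets\yy)$ are
the states
\begin{equation}\label{eq:sol}
v\in\C[\yy]\quad\mbox{such that}\quad D(v)\subseteq\XX\cup\YY.
\end{equation}
These are the states over which the BHH formula
$[\disc(\XX),\YY\gets\yy]\varphi$ quantifies. When we speak of the solutions of
$\YY\gets\yy$ alone, we mean that $\XX=\emptyset$.

\section{The Disconnection Number}\label{sec:number}

\begin{definition}
A model for $\C$ is \emph{$k$-resolving} if, for every consistent intervention
$\YY\gets\yy$, there is a set $\XX\subseteq\V-\YY$ with $|\XX|\le k$ such that
$(\disc(\XX),\YY\gets\yy)$ has exactly one solution. It is \emph{resolving} if it
is $k$-resolving for some $k$. The \emph{disconnection number} $\delta(\C)$ is
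the least $k$ for which $\C$ has a $k$-resolving model. If there is none, then
$\delta(\C)=\infty$ and $\C$ is \emph{inherently ambiguous}.
\end{definition}

Two remarks on the definition:
\begin{itemize}
\item Our lower bounds survive the addition of unconstrained variables, such as
diet or atherosclerosis in the cholesterol model. We simply consider the
interventions that also hold the extra variables at fixed values.
\item In the constructions of Sections~\ref{sec:linear} and~\ref{sec:rounding},
any prescribed state in $\C$ can be made the solution of the empty intervention.
Using one context for each state, we get the same upper bounds for models in
which every state allowed by $\C$ actually occurs in some context.
\end{itemize}

Call a consistent intervention a \emph{line} if it has exactly one free variable,
and a \emph{plane} if it has exactly two. For finite $A\subseteq\C$, let
$\ell(A)$ be the number of lines whose slices are contained in $A$ and have at
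least two states, and let $p(A)$ be the number of planes whose slices meet $A$.

\begin{lemma}\label{lem:count}
In a resolving model for $\C$, the following hold.
\begin{itemize}
\item[(a)] No intervention has two solutions. In particular, distinct states $v$
with $D(v)=\ZZ$ have distinct restrictions to $\ZZ$.
\item[(b)] A line whose slice has at least two states has exactly one solution.
\item[(c)] $\ell(A)\le|A|+p(A)$ for every finite $A\subseteq\C$.
\end{itemize}
\end{lemma}

\begin{proof}
By (\ref{eq:sol}), disconnection can only add solutions, which gives (a). For
(b), disconnecting the free variable makes every state of the slice a solution,
so the line must be resolved without disconnection. For (c), let
$k_v=|\V-D(v)|$. The state $v$ is a solution of exactly $k_v$ lines and
$\binom{k_v}{2}$ planes. By (b), $\ell(A)\le\sum_{v\in A}k_v$, and by (a),
$\sum_{v\in A}\binom{k_v}{2}\le p(A)$. Now use the fact that
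$k\le1+\binom{k}{2}$ for all integers $k\ge0$.
\end{proof}

\begin{lemma}\label{lem:zero}
$\delta(\C)=0$ iff there is a function $D$ from $\C$ to subsets of $\V$ such
that, for every consistent $\YY\gets\yy$, exactly one $v\in\C[\yy]$ has
$D(v)\subseteq\YY$.
\end{lemma}

\begin{proof}
Necessity follows from (\ref{eq:sol}). Conversely, given $D$ and a line
$\YY\gets\yy$ with free variable $X$, let $F_X(\yy)=v_X$, where $v$ is the one
state in the slice with $X\notin D(v)$. Define $F_X$ arbitrarily elsewhere. A
state $v\in\C$ then violates the equation for $X$ iff $X\in D(v)$, so the model
is $0$-resolving.
\end{proof}

\begin{example}
BHH describe a point in the open first quadrant by both its Cartesian coordinates
$X,Y$ and its polar coordinates $R,\theta$. In each context their four equations
are constant. This model is $2$-resolving. If one variable is set, keep the
equation for $\theta$ (or that for $R$, if $\theta$ is set) and disconnect the
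other two. If more are set, disconnect the rest; any two coordinates determine
the point.

No model does better. Let $A$ consist of the $4N^3$ points with Cartesian
coordinates $(\sqrt{t},\sqrt{jt})$, where $j\in\{1,2,3,4\}$ and $t=2^a3^b5^c$ for
integers $0\le a,b,c<N$. On $A$, each of $X$, $Y$, and $R$ takes at most
$(N+2)^3$ values, and $\theta$ takes four. By Lemma~\ref{lem:count}(a), in a
resolving model at most $3(N+2)^3+5$ states in $A$ have $|D(v)|\le1$. For large
$N$, some state therefore violates two equations. Setting the other two variables
to their values in this state forces us to disconnect both. Thus $\delta(\C)=2$.
\end{example}

\section{Linear and Convex Constraints}\label{sec:linear}

In this section all variables range over $\mathbb{R}$. Let $L$ be an affine
subspace of dimension $r$. For $\YY\subseteq\V$, let $\rk(\YY)$ be the dimension
of the projection of $L$ onto $\YY$. This is the rank function of a matroid:
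$\YY$ is \emph{independent} if $\rk(\YY)=|\YY|$, \emph{spanning} if $\rk(\YY)=r$,
and a \emph{basis} if it is both. Define
\[
\rho(L)=\min\{\rk(\V-\BB):\BB\mbox{ is a basis}\}.
\]
If we solve for the other variables in terms of $\BB$, then $\rk(\V-\BB)$ is the
rank of the coefficient matrix. We also have
\begin{equation}\label{eq:radius}
\rk(\V-\BB)=\max\{|\BB-\BB'|:\BB'\mbox{ is a basis}\}.
\end{equation}
Indeed, $|\BB-\BB'|=|\BB'-\BB|\le\rk(\V-\BB)$, with equality when $\BB'$ extends
a maximal independent subset of $\V-\BB$. So $\rho(L)$ is the radius of the graph
in which two bases are adjacent if they differ by one exchange.

\begin{theorem}\label{thm:convex}
Let $\C$ be convex, with affine hull $L$. Then
$\rho(L)\le\delta(\C)\le\dim L$. If $\C$ is open in $L$, then
$\delta(\C)=\rho(L)$. If $\C=L$, this value is attained by a model all of whose
equations are constant.
\end{theorem}

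\begin{proof}
Let $r=\dim L$. The case $r=0$ is trivial, so assume that $r>0$.

For the lower bound, fix a resolving model. We first find a state $v$ for which
$D(v)$ is spanning. For each non-spanning $\ZZ$, choose a nonzero vector
$d_{\ZZ}$ parallel to $L$ whose $\ZZ$-coordinates are zero. These vectors
generate an additive group isomorphic to $\mathbb{Z}^m$ for some $m$. Let $T$ be
a cube in this group, large enough that, for each $\ZZ$, fewer than $2^{-n}|T|$
elements $t\in T$ have $t+d_{\ZZ}\notin T$. Choose $c$ in the relative interior
of $\C$ and $\eta>0$ such that $A=c+\eta T\subseteq\C$. Adding $\eta d_{\ZZ}$ to
a state does not change its restriction to $\ZZ$, and doing so repeatedly
eventually leads out of $A$. Hence the states in $A$ have fewer than $2^{-n}|A|$
distinct restrictions to $\ZZ$. By Lemma~\ref{lem:count}(a), fewer than
$2^{-n}|A|$ of them have $D(v)=\ZZ$. Summing over $\ZZ$, we see that $D(v)$ is
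spanning for some $v\in A$.

Choose a basis $\BB\subseteq D(v)$. By (\ref{eq:radius}), there is a basis $\BB'$
with $|\BB-\BB'|\ge\rho(L)$. The slice of $\BB'\gets v_{\BB'}$ is $\{v\}$, so
this intervention has a solution only if all of $\BB-\BB'$ is disconnected. Thus
$\delta(\C)\ge\rho(L)$.

For the upper bounds, fix a basis $\BB$ with $\rk(\V-\BB)=\rho(L)$. Only the
variables in $\BB$ will have equations. These variables are coordinates on $L$,
so for each slice $\sigma$, regarded as a set of states, we can choose
$K_\sigma\subseteq\BB$ of size $\dim\sigma$ whose members are coordinates on the
affine hull of $\sigma$. We shall find equations such that
\begin{itemize}
\item[$(*)$] each slice $\sigma$ contains exactly one state that satisfies the
equations for all the variables in $K_\sigma$.
\end{itemize}
This suffices. If $\sigma=\C[\yy]$, then $K_\sigma$ is disjoint from $\YY$, and
by $(*)$, disconnecting $\XX=\BB-(\YY\cup K_\sigma)$ gives $\YY\gets\yy$ exactly
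one solution. Clearly $|\XX|\le r$. If $\C$ is open in $L$, then
$\dim\sigma=r-\rk(\YY)$, so
\[
|\XX|=\rk(\YY)-|\YY\cap\BB|\le\rk(\YY-\BB)\le\rho(L).
\]

If $\C=L$, each slice is an affine subspace, and any constant equations satisfy
$(*)$. In general, we label the states $v\in\C$ with sets $K(v)\subseteq\BB$ by
transfinite recursion. Well-order the slices, beginning with $\C$, so that each
has fewer than $2^{\aleph_0}$ predecessors. At the stage for $\sigma$, do nothing
if some state in $\sigma$ already has a label containing $K_\sigma$. Otherwise,
choose $v\in\sigma$ that differs from every labeled state in every variable that
is not constant on $\sigma$, and put $K(v)=K_\sigma$. If $\dim\sigma>0$, such a
$v$ exists: $\sigma$ contains a segment on which each of these variables is
injective, and fewer than $2^{\aleph_0}$ points of the segment are excluded. If
$\dim\sigma=0$, then $K_\sigma=\emptyset$ and $v$ is the only state of $\sigma$.
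In both cases $v$ was previously unlabeled. Since singletons are slices, every
state eventually gets a label.

Each slice $\sigma=\C[\yy]$ now has a state whose label contains $K_\sigma$.
Suppose that it has two, $w$ and $w'$, where $w'$ was labeled later, at the stage
for $\tau$. Since $w$ and $w'$ agree on $\YY$, the variables in $\YY$ are
constant on $\tau$, so $\tau\subseteq\sigma$. Moreover,
$\dim\tau=|K(w')|\ge|K_\sigma|=\dim\sigma$. The two slices thus have the same
affine hull. Each slice is the intersection of $\C$ with its affine hull, so
$\tau=\sigma$. But then, because of $w$, nothing would have been done at that
stage.

It remains to turn the labels into equations. Let $X\in\BB$, and let $\yy$ be a
setting of the other variables. If $\sigma=\C[\yy]$ has more than one state, then
$K_\sigma=\{X\}$, so exactly one $v\in\sigma$ has $X\in K(v)$; put
$F_X(\yy)=v_X$. If $\C[\yy]=\{v\}$, put $F_X(\yy)=v_X$ if $X\in K(v)$, and
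$F_X(\yy)=v_X+1$ otherwise. Define $F_X$ arbitrarily elsewhere. Then
$D(v)=\BB-K(v)$ for all $v\in\C$, and $(*)$ holds.
\end{proof}

For a change of units, or for a total and its components, the theorem gives
$\delta=1$. For two generic linear coordinate systems on $\mathbb{R}^d$, it gives
$\delta=d$. The next example shows that the minimum can be hard to find.

\begin{example}
Let the variables be the voltages across the edges of a connected network,
constrained by Kirchhoff's voltage law. The bases are the spanning trees. By
(\ref{eq:radius}), an optimal basis is a spanning tree whose greatest distance
from another spanning tree is as small as possible. This is a \emph{central tree}
in the sense of Deo \cite{Deo66}. Lee, Tsai, and Wang \cite{LTW25} show that this
smallest distance has no polynomial-time approximation scheme unless
$\mathrm{P}=\mathrm{NP}$. The same is therefore true of the disconnection number
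of a linear constraint.
\end{example}

\section{Constraints With Finite Precision}\label{sec:rounding}

Rounded values satisfy a linear equation only up to a small discrepancy. One
might expect this slack to make interventions easier to accommodate. It does, but
only if there is enough of it.

\begin{theorem}\label{thm:sum}
Let $n\ge2$, let $X_1,\ldots,X_n$ range over $\mathbb{Z}$, and let $\C_S$ be the
constraint $X_1+\cdots+X_n\in S$, where $S\subseteq\mathbb{Z}$ is nonempty. Then
\[
\delta(\C_S)=\begin{cases}
1&\mbox{if }|S|=1,\\
\infty&\mbox{if }1<|S|<n,\\
0&\mbox{if }|S|\ge n.
\end{cases}
\]
\end{theorem}

\begin{proof}
Suppose that $|S|=1$. The slice of each line is a singleton, so in a
$0$-resolving model every state in $\C_S$ would satisfy all the equations,
contradicting Lemma~\ref{lem:count}(a). For a $1$-resolving model, give
$X_1,\ldots,X_{n-1}$ constant equations. If an intervention sets $X_n$ and has a
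free variable, disconnect one free variable; otherwise disconnect nothing.

Next suppose that $1<|S|<n$. Let $b=\max S-\min S$, and let $A_N$ consist of the
states in $\C_S$ with $1\le X_i\le N$ for all $i<n$, so that
$|A_N|=|S|N^{n-1}$. For $N>2b$, there are $|S|(N-2b)^{n-1}$ states with
$b<X_i\le N-b$ for all $i<n$. Each of them lies in the slices of $n$ lines. These
slices have $|S|$ states each and are contained in $A_N$. Hence
$\ell(A_N)\ge n(N-2b)^{n-1}$. Each variable takes $O(N)$ values on $A_N$, so
$p(A_N)=O(N^{n-2})$. Since $n>|S|$, the inequality of Lemma~\ref{lem:count}(c)
fails for large $N$.

Finally, suppose that $S$ has distinct elements $s_1,\ldots,s_n$. We label states
$v$ with sets $K(v)\subseteq\V$, and say that a labeled state \emph{serves} an
intervention if it lies in the slice and its label contains all the free
variables. By Lemma~\ref{lem:zero}, applied to $D(v)=\V-K(v)$, it suffices to
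ensure that every consistent intervention is served exactly once.

Give one arbitrary state the label $\V$. Then go through the countably many
interventions with at least two free variables, in a sequence. Suppose that the
current one has free variables $\ZZ$ and is not yet served. Pick $X_j\in\ZZ$, and
pick a state $v$ in the slice that has sum $s_j$ and differs from every labeled
state in every variable of $\ZZ$. This is possible because $|\ZZ|\ge2$ and only
finitely many states have been labeled. Put $K(v)=\ZZ$. If $v$ and an earlier
state $w$ both served an intervention with free variables $\ZZ'$, we would have
$\ZZ\subseteq\ZZ'\subseteq K(v)=\ZZ$. That intervention would be the current one,
which $w$ does not serve. So nothing is served twice.

When this is complete, consider each line that is still not served. If its free
variable is $X_i$, give the label $\{X_i\}$ to the state with sum $s_i$ in its
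slice. This state was not labeled in the first phase, since every state with sum
$s_i$ labeled then has $X_i$ in its label and would serve the line. Different
lines choose different states, because the sum determines $i$. A newly labeled
state serves only its line and the intervention on $\V$ that specifies it. Giving
all the remaining states the label $\emptyset$ completes the construction.
\end{proof}

The argument in the middle case applies unchanged to every constraint $\C$ with
$A_N\subseteq\C\subseteq\C_S$, for large $N$. So inherent ambiguity also occurs
with finite ranges.

\begin{corollary}\label{cor:round}
Consider the constraint relating the reported values of $m\ge2$ real quantities
and their total. If all values are rounded down to an integer, it is inherently
ambiguous. If they are rounded to the nearest integer, with ties rounded up, it
is inherently ambiguous for odd $m$ and has disconnection number $0$ for even
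$m$.
\end{corollary}

\begin{proof}
The reported total minus the sum of the reported components is the rounded sum of
the $m$ rounding errors, which can be chosen independently of the reported
components. When rounding down, the errors sum to an arbitrary number in $[0,m)$,
giving $m$ possible values. When rounding to the nearest integer, they sum to an
arbitrary number in $[-m/2,m/2)$, giving $m$ values if $m$ is odd and $m+1$ if
$m$ is even. Change the signs of the components and apply Theorem~\ref{thm:sum}
with $n=m+1$.
\end{proof}

The cholesterol example is the case $m=3$. Parity matters because rounding to the
nearest integer has thresholds at the half-integers, and the components and their
total can all be at thresholds simultaneously just when $m$ is odd. We now show
that, for every system of linear equations, such coincidences are exactly what
makes it impossible to do without disconnection.

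Let $L$ be an affine subspace of $\mathbb{R}^{\V}$ on which no coordinate is
constant. Give each variable $X$ a finite set $T_X\subseteq\mathbb{R}$ of
\emph{thresholds}. A \emph{reading} of $X$ is one of the open intervals into
which $T_X$ divides $\mathbb{R}$. Take the readings as the range of $X$, and let
$\C_{L,T}$ consist of the vectors of readings of those points of $L$ that have no
coordinate at a threshold. Each $t\in T_X$ defines a hyperplane $X=t$ in $L$. A
\emph{crossing of type $\ZZ$} is a choice of one threshold for each variable in
$\ZZ$ such that the corresponding hyperplanes have a common point. There is one
crossing of type $\emptyset$. The thresholds are in \emph{general position} if
the type of every crossing is independent.

\begin{theorem}\label{thm:general}
$\delta(\C_{L,T})=0$ iff the thresholds are in general position.
\end{theorem}

\begin{proof}
The consistent interventions on $\YY$ correspond to the regions into which $L$ is
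cut by the hyperplanes of the variables in $\YY$. Let $f(\YY)$ be their number,
and let $N(\ZZ)$ be the number of crossings of type $\ZZ$. By the theorems of
Whitney and Zaslavsky (see \cite[Lecture 2]{Sta07}), a finite family of
hyperplanes cuts a real affine space into
$\sum_{\mathcal{H}}(-1)^{|\mathcal{H}|-\mathrm{codim}\bigcap\mathcal{H}}$
regions, where $\mathcal{H}$ ranges over the subfamilies with nonempty
intersection, including the empty subfamily. (Repeating a hyperplane does not
change the sum, since $\sum_{j\ge1}(-1)^j\binom{k}{j}=-1$ for $k\ge1$.) Thus
\[
f(\YY)=\sum_{\ZZ\subseteq\YY}(-1)^{|\ZZ|-\rk(\ZZ)}N(\ZZ).
\]
In a $0$-resolving model, $f(\YY)$ is also the number of states with
$D(v)\subseteq\YY$. By M\"obius inversion,
\[
|\{v:D(v)=\ZZ\}|=(-1)^{|\ZZ|-\rk(\ZZ)}N(\ZZ).
\]
If some crossing has a dependent type, then some crossing has a minimal dependent
type $\ZZ$. For this $\ZZ$, the right-hand side is $-N(\ZZ)<0$, which is
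impossible.

For the converse, we use nearest points to a generic point, as Lofano and Paolini
\cite{LP18} do for a different purpose. Assume general position. For a crossing
$c$, let $G_c\subseteq L$ be the intersection of its hyperplanes. No other
threshold hyperplane contains $G_c$. So for all $q\in L$ outside finitely many
proper affine subspaces, the orthogonal projection $q_c$ of $q$ onto each $G_c$
lies on no threshold hyperplanes except those of $c$. Fix such a $q$. Note that
$q_c$ determines $c$.

Let $a_X$ be the gradient of the coordinate $X$ within $L$. If $c$ has type
$\ZZ$, we can write
\[
q_c-q=\sum_{X\in\ZZ}\lambda_Xa_X
\]
in exactly one way. No $\lambda_X$ is zero, for otherwise omitting $X$ from $c$
would give another crossing with the same projection. Define a state $v_c$ as
follows. For $X\notin\ZZ$, its reading is that of $q_c$. For $X\in\ZZ$, its
reading is the interval just above the threshold chosen by $c$ if $\lambda_X>0$,
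and the interval just below it if $\lambda_X<0$. Since $\ZZ$ is independent, some
point of $L$ near $q_c$ has these readings, so $v_c\in\C_{L,T}$.

Let $\YY\gets\yy$ be consistent, let $P$ be the closure of its region, and let
$c$ have type $\ZZ\subseteq\YY$. We claim that $v_c$ agrees with $\yy$ iff $q_c$
is the point of $P$ nearest to $q$. Both conditions imply that $q_c\in P$, so
assume this. Then $v_c$ agrees with $\yy$ on $\YY-\ZZ$, and the inequalities
defining $P$ that are tight at $q_c$ are exactly those given by $c$. The point
$q_c$ is nearest to $q$ iff $q_c-q$ is a nonnegative combination of the inward
normals of these inequalities. By the definition of $v_c$, this holds iff $v_c$
agrees with $\yy$ on $\ZZ$, proving the claim.

The nearest point of $P$ exists and is unique, and it equals $q_c$ for the
crossing $c$ given by the inequalities tight there. Hence exactly one crossing
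$c$ has its type contained in $\YY$ and has $v_c$ agreeing with $\yy$. Taking
$\YY=\V$ shows that $c\mapsto v_c$ is a bijection onto $\C_{L,T}$. We can
therefore let $D(v_c)$ be the type of $c$ and apply Lemma~\ref{lem:zero}.
\end{proof}

\section{Inherent Ambiguity Is Undecidable}\label{sec:undecidable}

A constraint on integer variables is \emph{Presburger} if it is defined by a
Boolean combination of linear inequalities and congruences. Since Presburger
arithmetic is decidable, we can check whether a given model with Presburger
equations for such a constraint is $k$-resolving. We cannot check whether a
resolving model exists.

\begin{theorem}\label{thm:undecidable}
No algorithm decides, given a Presburger constraint $\C\subseteq\mathbb{Z}^3$
with $\delta(\C)\in\{0,\infty\}$, which of the two values $\delta(\C)$ has.
\end{theorem}

\begin{proof}
A deterministic two-counter machine is \emph{reversible} if each configuration
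has at most one predecessor. Morita \cite{Mor96} showed that such machines
simulate arbitrary counter machines, so it is undecidable whether one halts from
a given configuration. Fix a reversible machine with control states
$0,\ldots,Q-1$ and an initial configuration. We may assume that $Q\ge4$ and that
the machine takes at least one step.

We use the usual prime-power coding, with a clock added. Each integer $a\ge Q$
can be written uniquely as $Q\cdot2^i3^j5^tu+s$, where $0\le s<Q$ and $u$ is
positive and coprime to $30$. Regard $(s,i,j)$ as a configuration. If it has a
successor, let $f(a)$ be obtained by replacing it with that successor and
increasing $t$ by one. The partial function $f$ is injective, by reversibility.
Its graph is Presburger, since a step inspects $s$, tests $\lfloor a/Q\rfloor$
for divisibility by $2$ or $3$, and multiplies it by one of finitely many
rationals. Let $a_0$ code the initial configuration, with $t=0$ and $u=1$, and
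let $a_{t+1}=f(a_t)$ as long as this is defined. The $a_t$ are distinct, and
$a_0$ is not in the range of $f$.

Define $g$ on $\mathbb{Z}-\{0,a_0\}$ by taking $g(a)=f^{-1}(a)$ on the range of
$f$, $g(1)=0$, $g(2)=3$, and $g(a)=2$ otherwise. Note that $g(a)\ne a$. Call
$\lfloor(X_1+X_2)/2\rfloor$ the \emph{level} of a state, and let $\C$ consist of
the states whose level $a$ satisfies
\[
a\notin\{0,a_0\}\quad\mbox{and}\quad X_3\in\{a,g(a)\}.
\]
By quantifier elimination, we can compute a Presburger description of $\C$. We
show that $\delta(\C)=\infty$ if the machine halts, and that $\delta(\C)=0$
otherwise.

Suppose that the run ends at $a_m$. Let $E=\{1,a_1,\ldots,a_m\}$, $e=|E|$, and
$W=E\cup\{0,a_0\}$. A state in $\C$ has its level in $E$ iff it has $X_3\in W$,
and every value in $W$ occurs. Let $A$ consist of those such states with
$1\le X_1\le N$. Then $|A|=4eN$. Among the lines whose slices are contained in
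$A$, there are
\begin{itemize}
\item $2eN$ with $X_3$ free,
\item $(e+2)N$ with $X_2$ free, and
\item $(e+2)N-O(1)$ with $X_1$ free, since $X_1+X_2$ is bounded when $X_3\in W$.
\end{itemize}
All these slices have at least two states, so $\ell(A)=(4e+4)N-O(1)$. A plane
sets a single variable, and on $A$ the three variables take $N$, $N+O(1)$, and
$e+2$ values. Thus $|A|+p(A)=(4e+2)N+O(1)$. By Lemma~\ref{lem:count}(c), there is
no resolving model.

Now suppose that the run is infinite. Define $\alpha$ on $\mathbb{Z}$ by
$\alpha(0)=1$, $\alpha(a_t)=a_{t+1}$ for $t\ge0$, and $\alpha(z)=z$ otherwise.
Define $\beta$ on $\mathbb{Z}-\{0,a_0\}$ by $\beta(a_t)=a_t$ for $t\ge1$ and
$\beta(a)=g(a)$ otherwise, and extend it arbitrarily to $0$ and $a_0$. Then
$\alpha(z)\notin\{0,a_0\}$ and $z\in\{\alpha(z),g(\alpha(z))\}$ for all $z$.
Moreover, $\beta(\alpha(z))=z$ iff $z=0$. Let $h(x)=1-x$ for $x\ge1$ and
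$h(x)=-x$ for $x\le0$. Then $x+h(x)\in\{0,1\}$, and $h(h(x))=x$ iff $x=0$.
Consider the equations
\begin{align*}
X_1&=\alpha(X_3)+h(X_2-\alpha(X_3)),\\
X_2&=\alpha(X_3)+h(X_1-\alpha(X_3)),\\
X_3&=\beta(\lfloor(X_1+X_2)/2\rfloor).
\end{align*}
Either of the first two implies that the level is $\alpha(X_3)$, and hence that
the state is in $\C$. Together they are equivalent to $X_1=X_2=\alpha(X_3)$.
Given either of them, the third is equivalent to $X_3=0$.

It follows that the empty intervention has the unique solution $(1,1,0)$, and
that $X_3\gets z$ has the unique solution $(\alpha(z),\alpha(z),z)$. If only
$X_1$ or only $X_2$ is set, then $X_3=0$ and the remaining variable is determined
by its equation. If two variables are set consistently, the equation for the
third gives one state, which is in $\C$. Interventions on all three variables are
immediate. So the model is $0$-resolving.
\end{proof}

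Three is the least number of variables for which inherent ambiguity is possible.

\begin{proposition}\label{pro:two}
Every constraint on two variables has $\delta(\C)\le1$.
\end{proposition}

\begin{proof}
View $\C$ as the edge set of a bipartite graph on the values that occur. We
specify the two equations by having each vertex point to a value of the other
variable. In one component, let the two ends of one edge point to each other. In
every other component that contains a cycle or a one-way infinite path, choose
one, and let its vertices point forward along it. Each remaining component is a
tree with a leaf; let one leaf point to a value in a different component. Let all
other vertices point one step along a shortest path to the vertices already
treated. Exactly one edge has ends that point to each other, so the empty
intervention has one solution. So does every other consistent intervention,
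except those that set a single variable to a chosen leaf. For these, disconnect
the other variable.
\end{proof}

\section{Discussion and Related Work}\label{sec:discussion}

Spirtes and Scheines \cite{SS04} trace the ambiguity of an intervention on total
cholesterol to the many ways in which it can be realized. BHH, formalizing
suggestions of Woodward \cite{Woo15}, use disconnection to say which realization
is intended. Our results show how far this method reaches. It can always be made
to work for convex constraints. For an inherently ambiguous constraint, a modeler
must accept several outcomes, disallow some consistent interventions, or enrich
the framework. The causal constraints models of Blom, Bongers, and Mooij
\cite{BBM19}, in which each equation comes with its own set of interventions
under which it is active, are one such enrichment. Our lower bounds do not apply
to them.

For finite $\C$, the consistent interventions are the faces of a balanced
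simplicial complex. The condition in Lemma~\ref{lem:zero} says that this complex
is \emph{partitionable}, and the numbers obtained by M\"obius inversion in
Theorem~\ref{thm:general} form its flag $h$-vector \cite{Sta79}. The proof of
Proposition~\ref{pro:two} adapts the known description of partitionable graphs
\cite{KP03}. Woodroofe \cite{Woo26} recently proved that partitionability of
finite complexes is NP-complete. For binary variables, the function $D$ of
Lemma~\ref{lem:zero} is closely related to the \emph{representation maps} used in
sample compression \cite{KW07,CCMW}, where arrangements in general position are a
standard source of examples. These works concern the counterpart of $\delta=0$.
They have no operation corresponding to disconnection, and so do not separate the
finite positive values of $\delta$ from $\infty$. The transfinite choice of points
in Theorem~\ref{thm:convex} follows the method by which Mazurkiewicz constructed
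a planar set meeting every line exactly twice.

Our upper bounds say that suitable equations exist, not that they describe a
given system. Some of them need feedback. If $2\le|S|<\infty$, then no acyclic
model for $\C_S$ is resolving: its first variable has either a constant equation
or none, and both possibilities contradict Lemma~\ref{lem:count}(b). Also, when
$\C\ne L$, the equations in Theorem~\ref{thm:convex} are obtained using the axiom
of choice, and we do not know when they can be taken to be continuous.

Two cases of the general problem remain open. One is the exact value of $\delta$
for closed convex constraints, which can exceed $\rho$. For the parallelogram with
vertices $(0,0)$, $(2,1)$, $(3,3)$, and $(1,2)$, we have $\rho=0$, but a
$0$-resolving model would make both $(0,0)$ and $(3,3)$ solutions of the empty
intervention. The other is to determine, for thresholds that are not in general
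position, when $\delta(\C_{L,T})$ is finite.

\begin{thebibliography}{99}

\bibitem{BHH23}
S.~Beckers, J.~Y. Halpern, and C.~Hitchcock.
Causal models with constraints. arXiv:2301.06845, 2023.

\bibitem{BBM19}
T.~Blom, S.~Bongers, and J.~M. Mooij.
Beyond structural causal models: causal constraints models.
In \emph{Proc. UAI}, 2019.

\bibitem{CCMW}
J.~Chalopin, V.~Chepoi, S.~Moran, and M.~K. Warmuth.
Unlabeled sample compression schemes and corner peelings for ample and maximum
classes. arXiv:1812.02099, 2018.

\bibitem{Deo66}
N.~Deo. A central tree.
\emph{IEEE Transactions on Circuit Theory} 13 (1966), 439--440.

\bibitem{Hal00}
J.~Y. Halpern. Axiomatizing causal reasoning.
\emph{Journal of Artificial Intelligence Research} 12 (2000), 317--337.

\bibitem{KP03}
V.~Kaibel and M.~E. Pfetsch. Some algorithmic problems in polytope theory.
In \emph{Algebra, Geometry, and Software Systems}, Springer, 2003, 23--47.

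\bibitem{KW07}
D.~Kuzmin and M.~K. Warmuth. Unlabeled compression schemes for maximum classes.
\emph{Journal of Machine Learning Research} 8 (2007), 2047--2081.

\bibitem{LTW25}
P.-H. Lee, M.-T. Tsai, and H.-L. Wang.
On the complexity of finding 1-center spanning trees.
In \emph{Proc. WADS}, LIPIcs 349, article 43, 2025.

\bibitem{LP18}
D.~Lofano and G.~Paolini.
Euclidean matchings and minimality of hyperplane arrangements.
arXiv:1809.02476, 2018.

\bibitem{Mor96}
K.~Morita. Universality of a reversible two-counter machine.
\emph{Theoretical Computer Science} 168 (1996), 303--320.

\bibitem{SS04}
P.~Spirtes and R.~Scheines. Causal inference of ambiguous manipulations.
\emph{Philosophy of Science} 71 (2004), 833--845.

\bibitem{Sta79}
R.~P. Stanley. Balanced Cohen--Macaulay complexes.
\emph{Transactions of the American Mathematical Society} 249 (1979), 139--157.

\bibitem{Sta07}
R.~P. Stanley. An introduction to hyperplane arrangements.
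In \emph{Geometric Combinatorics}, IAS/Park City Mathematics Series 13, 2007,
389--496.

\bibitem{Woo26}
R.~Woodroofe. Partitionability is NP-complete. arXiv:2610.27083, 2026.

\bibitem{Woo15}
J.~Woodward. Interventionism and causal exclusion.
\emph{Philosophy and Phenomenological Research} 91 (2015), 303--347.

\end{thebibliography}

\end{document}
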